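# Almost Everywhere Convergence of Tikhonov Regularization for a Finite Family of Markov Operators: The Exact Range of Parameters

Claude

*Autonomous unpublished manuscript*

**Abstract**

Buong's regularization of an equilibrium problem coupled with finitely many inverse strongly-monotone equations converges in norm. We characterize the parameter sets along which it also converges almost everywhere for all affine problems generated by Markov operators in $L^2$. Along every other set, some such problem has bounded regularized solutions that diverge almost everywhere. With Buong's weights, divergence is possible for $\alpha_n=n^{-p}$, $2^{-n}$ and $1/n!$, and impossible for $\alpha_n=\exp(-c^n)$, $c>1$. His inertial proximal algorithm, with the parameters he proposes, can also diverge almost everywhere.

**Mathematics Subject Classification:** 47A35, 47A52, 47H05

**Keywords:** Tikhonov regularization, Markov operator, maximal inequality, strong sweeping out, proximal point method

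## 1. Introduction

Let $(X,m)$ be a standard probability space, let $H$ be the real space $L^2(X,m)$, and let $N\ge1$. Given a bifunction $F_0$ and operators $A_1,\dots,A_N$ on $H$, consider the problem of finding $u$ with

$$F_0(u,v)\ge0\quad\forall v\in H,\qquad A_i(u)=0,\quad i=1,\dots,N.\tag{1.1}$$

Its regularized solution $u_\alpha$ is defined by

$$F_0(u_\alpha,v)+\Big\langle\sum_{i=1}^N\varphi_i(\alpha)A_i(u_\alpha)+\alpha u_\alpha,\ v-u_\alpha\Big\rangle\ge0\quad\forall v\in H.\tag{1.2}$$

Buong [5] gives each equation its own scale by choosing

$$\varphi_i(\alpha)=\alpha^{\mu_i},\qquad 0=\mu_0<\mu_1<\dots<\mu_N<1.\tag{1.3}$$

His result, which allows any Hilbert space and a closed convex constraint, contains the following.

**Theorem 1.1** ([5]). *Let $F_0$ be monotone, zero on the diagonal, upper hemicontinuous in the first variable, and convex and weakly lower semicontinuous in the second. Let the $A_i$ be inverse strongly-monotone, and let (1.1) be solvable. With the weights (1.3), $u_\alpha$ converges in norm, as $\alpha\to0$, to the solution $u^*$ of least norm.*

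Later work, such as [2] and [9], also concerns norm convergence. We ask whether the conclusion can be improved to convergence of the values $u_\alpha(x)$, in the class of problems where ergodic theory suggests that it can.

A *Markov operator* is a positivity-preserving linear operator $P$ on $H$ with $P1=P^*1=1$. It has norm one in $L^2$ and in $L^\infty$. An example is $Pg=g\circ\sigma$ with $\sigma$ measure preserving. A *Markov system* consists of $(X,m)$ and Markov operators $P_0,\dots,P_N$, which need not commute. For $f\in H$ put

$$L_i=I-P_i,\qquad A_i(u)=L_i(u+f),\qquad F_0(u,v)=\langle A_0(u),v-u\rangle.\tag{1.4}$$

Every $A_i$ is $\frac12$ inverse strongly-monotone, and Theorem 1.1 applies. Here $u^*=\Pi f-f$, where $\Pi$ is the orthogonal projection onto the common fixed space of the $P_i$. For $t=(t_0,\dots,t_N)$ with positive coordinates write

$$|t|=\sum_i t_i,\qquad B_t=\sum_i t_iL_i,\qquad R_t=(I+B_t)^{-1}.$$

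With $\varphi_0=1$, the solution of (1.2) is

$$u_\alpha=R_{t(\alpha)}f-f,\qquad t_i(\alpha)=\varphi_i(\alpha)/\alpha.\tag{1.5}$$

For constant weights, $R_{t(\alpha)}$ is an Abel mean of one Markov operator, and the Hopf–Dunford–Schwartz theorem answers our question.

**Theorem 1.2** (see [10, §1.7]). *If $P$ is a Markov operator and $f\in H$, then $(I+\tau(I-P))^{-1}f$ converges almost everywhere as $\tau\to\infty$.*

When the operators are averaged one after another, different scales do no harm, by a theorem of Dunford and Zygmund.

**Theorem 1.3** (see [10, §6.1]). *If the $P_i$ come from measure-preserving transformations and $f\in H$, then*
$$\frac1{n_0\cdots n_N}\sum_{0\le k_i<n_i}P_0^{k_0}\cdots P_N^{k_N}f$$
*converges almost everywhere as $\min_i n_i\to\infty$.*

Pointwise theorems also hold for radial averages on free groups [11]. None of these results covers (1.5), where the operators are interleaved in proportions that change with $\alpha$.

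Let $\Lambda\subset[1,\infty)^{N+1}$ be any set such that $\Lambda_M=\{t\in\Lambda:\min_it_i\ge M\}$ is nonempty for every $M$. Limits along $\Lambda$ are taken as $\min_it_i\to\infty$. Define

$$\rho(s,t)=\min_{a\ge0}\ \max\Big\{a,\ \max_i\frac{|s_i-at_i|}{\sqrt{t_i}}\Big\}.$$

This is the factor by which the tube around the segment $[0,t]$, with half-widths $\sqrt{t_i}$, must be dilated to contain $s$.

**Condition 1.1.** There is an integer $D\ge2$ such that any $D$ distinct points of $\Lambda_D$ include two, $s\ne t$, with $\rho(s,t)\le D$.

We prove that Condition 1.1 is necessary and sufficient for $R_tf$ to converge almost everywhere along $\Lambda$, for all Markov systems and all $f\in H$ (Theorem 2.1). When it fails, there is strong sweeping out in the sense of [1]. For the weights (1.3), the condition says that the parameters, apart from small clusters, must decrease doubly exponentially (Theorem 2.2). Bounded continuous weights satisfy it for the full limit $\alpha\to0$ exactly when they are positive constants up to $O(\sqrt\alpha)$ (Theorem 2.3). Theorem 2.4 carries the counterexample over to the proximal algorithm of [5].

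The closest earlier characterizations known to us concern other averages: the cone condition for moving averages of one transformation [3], and the criterion of Stokolos for bases of rectangles, which also excludes large incomparable families [14]. We borrow the comparison of ergodic averages with martingales from [7], the use of Gaussian variables to force divergence from [4], and the category argument from [6].

## 2. Main results

Two known facts will be used, besides the finite theorems of Ramsey and Dilworth.

**Proposition 2.1.** (i) (Rota [12], with Doob's inequality.) *If $Q_1,\dots,Q_n$ are Markov operators and $S_k=Q_k\cdots Q_1$, then $\|\max_k|S_k^*S_kf|\|\le2\|f\|$.*

(ii) (See [8, Appendix E].) *Let $\mathcal V$ be an infinite-dimensional separable real Hilbert space. There are a nonatomic standard probability space and a linear isometry $Z:\mathcal V\to L^2$, with centered Gaussian values, such that for each orthogonal operator $U$ some invertible measure-preserving $\sigma$ satisfies $Z(v)\circ\sigma=Z(Uv)$ for all $v$.*

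For a word $w=(i_1,\dots,i_n)$ we write $|w|=n$ and $P_w=P_{i_1}\cdots P_{i_n}$, and similarly for other families of operators. The series

$$R_t=\sum_{n\ge0}(1+|t|)^{-n-1}\Big(\sum_it_iP_i\Big)^n$$

shows that $R_t$ is a Markov operator. Fix representatives of all the functions $P_wf$. For almost every $x$, the expanded series for $R_tf(x)$ converges absolutely and locally uniformly in $t$. We always use this version, which is continuous in $t$. Thus every supremum in $t$ reduces to a countable one.

Put $\mathcal E_t(u,v)=\langle(B_t+B_t^*)u,v\rangle$ and $\mathcal E_t(u)=\mathcal E_t(u,u)$. Since $\|P_i\|\le1$,

$$\sum_it_i\|L_iu\|^2\le\mathcal E_t(u),\qquad\sum_it_i\|L_i^*u\|^2\le\mathcal E_t(u).\tag{2.1}$$

Define a seminorm $q_t$ by

$$q_t(u)^2=\|B_t^*u\|^2+\mathcal E_t(u)=\|u+B_t^*u\|^2-\|u\|^2,$$

and define operators $Y_{t,-1}=B_tR_t$ and $Y_{t,i}=\sqrt{t_i}\,L_iR_t$ for $0\le i\le N$. For $s,t\in[1,\infty)^{N+1}$, write $s\prec t$ if $\rho(s,t)\le\rho_0:=1/(32(N+2))$.

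**Lemma 2.1.** *The following hold, where the index $t$ is omitted in (i) and (ii).*

(i) $q(R^*u)\le\min\{\|u\|,2q(u)\}$, $\ \|u-R^*u\|\le q(u)$, *and* $\|u-Ru\|\le2q(u)$.

(ii) $\|Y_i\|\le1$, $\ \|Y_iu\|\le3q(u)$, *and* $q(Y_i^*u)\le q(u)$, *for* $-1\le i\le N$.

(iii) *The relation $\prec$ is a strict partial order. If $s\prec t$, then $q_s\le q_t/4$ and $s_i\le t_i/2$ for all $i$.*

*Proof.* The second formula for $q$ gives $q(R^*u)\le\|u\|$. Since $u-R^*u=R^*B^*u$, both the norm and the $q$-seminorm of $u-R^*u$ are at most $\|B^*u\|\le q(u)$. Next, $v=u-Ru$ satisfies $v+Bv=Bu$, so

$$\|v\|^2+\tfrac12\mathcal E(v)=\mathcal E(u,v)-\langle B^*u,v\rangle\le q(u)\big(\|v\|^2+\mathcal E(v)\big)^{1/2}.$$

Hence $\|v\|^2+\mathcal E(v)\le4q(u)^2$. This completes (i) and also gives $\mathcal E(Ru)^{1/2}\le3q(u)$.

These bounds and (2.1) give $\|Y_iu\|\le3q(u)$. The identity $\|u\|^2=\|Ru\|^2+\|BRu\|^2+\mathcal E(Ru)$ gives $\|Y_i\|\le1$. For the last part of (ii), apply $q(R^*g)\le\|g\|$ to $g=B^*u$ and to $g=\sqrt{t_i}L_i^*u$.

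If $s\prec t$, then $s=at+b$ with $0\le a\le\rho_0$ and $|b_i|\le\rho_0\sqrt{t_i}$. Thus $s_i\le2\rho_0t_i$ and $\mathcal E_s\le2\rho_0\mathcal E_t$. By (2.1), $\|B_s^*u\|\le\rho_0\sqrt{N+2}\,q_t(u)$. Therefore $q_s\le q_t/4$. If also $r\prec s$, substitution gives $\rho(r,t)\le\rho_0^2+\rho_0\sqrt{2\rho_0}\le\rho_0$. ∎

Let $\kappa=1/(2(N+2))$. The *cell* $\mathcal N(t)$ consists of the points $s$ with

$$s_i=(1+\xi_{-1})t_i+\xi_i\sqrt{t_i}\quad(0\le i\le N),\qquad|\xi_{-1}|,\dots,|\xi_N|\le\kappa.$$

**Lemma 2.2.** *Let $t^1\prec\dots\prec t^n$ and $G=\bigcup_k\mathcal N(t^k)$. Then*

$$\Big\|\sup_{s\in G}|R_sf|\Big\|\le12\|f\|,\qquad\Big\|\sup_{s\in G}|R_sL_if|\Big\|\le3(t_i^1)^{-1/2}\|f\|.$$

*Proof.* We replace the index $t^k$ by $k$. Suppose that operators $W_k$ satisfy $\|W_jW_k^*\|\le c\,2^{j-k}$ for $j\le k$. The Schur test for the block matrix $(W_jW_k^*)$ then gives

$$\Big\|\max_k|W_kf|\Big\|^2\le\sum_k\|W_kf\|^2\le3c\|f\|^2.\tag{2.2}$$

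First take $W_k=R_k-S_k^*S_k$, where $S_k=R_k\cdots R_1$. Then $\|W_j\|\le2$. Telescoping the product $S_j^*S_j$ and using Lemma 2.1, we get

$$\|W_ju\|\le\|u-R_ju\|+\sum_{l\le j}\big(\|u-R_lu\|+\|u-R_l^*u\|\big)\le6q_j(u).$$

Fix $k$ and a unit vector $g$, and put $v_l=R_l^*\cdots R_k^*S_kg$ for $l\le k$. We have $q_k(v_k)\le1$ and

$$q_l(v_l)\le2q_l(v_{l+1})\le\tfrac12q_{l+1}(v_{l+1})\quad(l<k).$$

So $q_l(v_l)\le2^{l-k}$. Since $v_{l+1}-v_l=B_l^*v_l$, it follows that $\|v_1-v_j\|\le2^{j-k}$ for $j\le k$. Now $W_k^*g=R_k^*g-v_1$, and hence

$$\|W_jW_k^*g\|\le6q_j(R_k^*g)+6q_j(v_j)+2\|v_1-v_j\|\le14\cdot2^{j-k}.$$

By (2.2) and Proposition 2.1(i), $\|\max_k|R_kf|\|\le9\|f\|$.

For $s\in\mathcal N(t^k)$ we have $R_s=R_k(I+\sum_{i=-1}^N\xi_iY_{k,i})^{-1}$. The Neumann series gives

$$\sup_{s\in G}|R_sf|\le\sum_w\kappa^{|w|}\max_k|R_kY_{k,w}f|,\tag{2.3}$$

where $w$ runs over all words in $\{-1,\dots,N\}$, including the empty word. The coefficients sum to $2$.

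For a nonempty $w$, take $W_k=R_kY_{k,w}$. Lemma 2.1 gives $\|W_ju\|\le3q_j(u)$ and $q_k(W_k^*g)\le\|g\|$, so (2.2) holds with $c=3$. The right side of (2.3) therefore has norm at most $(9+3)\|f\|$.

The bound $q_k((R_kY_{k,w})^*g)\le\|g\|$ holds for the empty word too. By (2.1) it implies

$$\|R_kY_{k,w}L_i\|\le(t_i^k)^{-1/2}.\tag{2.4}$$

Since $\sum_k1/t_i^k\le2/t_i^1$, the second assertion follows from (2.3). ∎

**Lemma 2.3.** *Under Condition 1.1 there are $M$ and $K$, depending only on $N$ and $D$, with the following property. Every finite $\Phi\subset\Lambda_M$ has a subset $\Gamma$ which is a union of at most $K$ chains for $\prec$ and whose cells cover $\Phi$.*

*Proof.* Choose $\eta\in(0,1)$ with $\eta D+D\sqrt{2\eta}\le\rho_0$, and put $M=(2D/\eta)^2$. Then $D\sqrt{t_i}\le\eta t_i/2$ on $\Lambda_M$. Form $\Gamma$ by repeatedly choosing a point of $\Phi$ outside the cells of the points already chosen. The resulting cells cover $\Phi$, and no two points of $\Gamma$ each lie in the cell of the other. By Dilworth's theorem, it suffices to bound the size of an antichain in $\Gamma$.

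Write $s\to_1t$ if $s=at+b$ with $|b_i|\le D\sqrt{t_i}$ and $0\le a\le\eta$. Write $s\to_2t$ if the same holds with $\eta\le a\le D$. Enumerate an antichain as $s^1,s^2,\dots$. Color the pair $j<k$ by the first true statement among

$$s^j\to_1s^k,\qquad s^k\to_1s^j,\qquad s^j\to_2s^k,\qquad s^k\to_2s^j,$$

and by a fifth color if none is true. By Ramsey's theorem, it suffices to bound the monochromatic sets.

A set of the fifth color has fewer than $D$ points, by Condition 1.1.

A triple of the first or second color can be arranged as $r\to_1s\to_1t$. Then $s_i\le2\eta t_i$, and substitution gives $\rho(r,t)\le\eta D+D\sqrt{2\eta}\le\rho_0$. This is impossible in an antichain.

A set of the third or fourth color has a point $t$ such that $s\to_2t$ for all its other points $s=at+b$. Their coefficient vectors $(a,(b_i/\sqrt{t_i})_i)$ lie in $[\eta,D]\times[-D,D]^{N+1}$, and $s_i\ge\eta t_i/2$. Suppose that the coefficient vectors of $s$ and $s'=a't+b'$ differ by at most $\varepsilon$ in each entry. Then $s'=(a'/a)s+b''$, where

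$$|a'/a-1|\le\varepsilon/\eta,\qquad|b_i''|\le\varepsilon(1+D/\eta)\sqrt{2s_i/\eta}.$$

For a small $\varepsilon=\varepsilon(N,D)$, this gives $s'\in\mathcal N(s)$ and, by symmetry, $s\in\mathcal N(s')$, which was excluded. The coefficient vectors are thus $\varepsilon$-separated in a fixed box, so their number is bounded. ∎

The next lemma is the source of the counterexample. It says that, at incomparable parameters, weighted sums of the same operators can imitate unrelated generators of rotations.

**Lemma 2.4.** *Let a finite-dimensional Euclidean space $V$ be the direct sum, not necessarily orthogonal, of $V_1,\dots,V_K$. Let $G_k:V_k\to V_k$ be skew-symmetric with $\|G_k\|\le1$, and let $0<\varepsilon<1$. There is $D_0$ with the following property. If $t^1,\dots,t^K$ have all coordinates at least $D_0$, and $\rho(t^k,t^j)>D_0$ whenever $k\ne j$, then there are linear operators $T_0,\dots,T_N$ on $V$ with $\|T_i\|\le1$ and*

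$$\Big\|\sum_it_i^k(I-T_i)x-G_kx\Big\|\le\varepsilon\|x\|\qquad(x\in V_k,\ 1\le k\le K).\tag{2.5}$$

*Proof.* Write $x=\sum_kx_k$ with $x_k\in V_k$, and choose $c\ge1$ such that $\sum_k\|x_k\|\le c\|x\|$ for all $x$. Put $\zeta=\varepsilon/((N+1)c)$. Choose $\eta\in(0,1)$ with $\eta+2c^2\eta^2\le\zeta/K$, and set $D_0=\eta^{-2}$.

For each ordered pair $(s,t)=(t^k,t^j)$ with $k\ne j$, we construct $p=p^{kj}$ and $r=r^{kj}$ in $\mathbf R^{N+1}$ such that

$$p\cdot s=1,\quad r\cdot t=0,\quad|p_i|\le\frac\eta{\sqrt{s_i}},\quad|r_i|\le\frac\eta{\sqrt{t_i}},\quad|p_i-r_i|\le\frac\eta{\sqrt{s_it_i}}.\tag{2.6}$$

If $s_l\ge\eta^{-2}t_l$ for some $l$, take $r=0$, $p_l=1/s_l$, and $p_i=0$ for $i\ne l$. Then (2.6) holds.

Otherwise $s_i<\eta^{-2}t_i$ for all $i$. Put $a=|s|/|t|<\eta^{-2}$, $b=s-at$ and $\chi=(\sum_ib_i^2/t_i)^{1/2}$. Since $\rho(s,t)>\eta^{-2}$, we have $\chi>\eta^{-2}$. Take $p_i=r_i=b_i/(t_i\chi^2)$. From $\sum_ib_i=0$ we get $r\cdot t=0$ and $p\cdot s=p\cdot b=1$. Also $|r_i|\sqrt{t_i}\le1/\chi\le\eta^2$, so $|p_i|\sqrt{s_i}\le\eta$. Thus (2.6) holds again.

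Define $\hat L_i$ on $V$ by

$$\langle\hat L_ix,y\rangle=\sum_k\Big(\frac{\zeta\langle x_k,y_k\rangle}{t_i^k}+\frac{\langle G_kx_k,y_k\rangle}{|t^k|}\Big)+\sum_{k\ne j}\Big(p_i^{kj}\langle G_kx_k,y_j\rangle-r_i^{kj}\langle G_ky_k,x_j\rangle\Big).$$

Let $\omega=\sum_k\|x_k\|/\sqrt{t_i^k}$. By (2.6), skew-symmetry and the Cauchy–Schwarz inequality,

$$\langle\hat L_ix,x\rangle\ge(\zeta/K-\eta)\omega^2\ge2c^2\eta^2\omega^2,\qquad|\langle\hat L_ix,y\rangle|\le2\eta\omega\sum_j\|y_j\|\le2c\eta\omega\|y\|.$$

Hence $\|\hat L_ix\|^2\le2\langle\hat L_ix,x\rangle$, so $T_i=I-\hat L_i$ has norm at most one. For $x\in V_k$, the two equalities in (2.6) give

$$\sum_it_i^k\langle\hat L_ix,y\rangle=\langle G_kx,y\rangle+(N+1)\zeta\langle x,y_k\rangle,$$

which proves (2.5). ∎

**Lemma 2.5.** *Suppose that Condition 1.1 fails, and let $0<\delta<1/3$. There are a Markov system given by invertible measure-preserving transformations of a nonatomic space, a set $E$ with $m(E)\le\delta$, and a finite $\Phi\subset\Lambda_{1/\delta}$ such that*

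$$m\Big\{\max_{t\in\Phi}R_t1_E\ge1-2\delta\Big\}\ge1-3\delta.$$

*Proof.* Choose $0<\tau_0<1<\tau_1$ with $\int_{\tau_0}^{\tau_1}e^{-\tau}d\tau\ge1-\delta$, and put $\theta=1/\tau_1$. Choose $\lambda>0$ so that a standard Gaussian variable lies outside $[-\lambda,\lambda]$ with probability at most $\delta$. Put $\ell=(2\lambda+1)/\sin(\theta\tau_0)$. Choose $K$ so that the maximum of $K$ independent standard Gaussian variables is below $\ell$ with probability at most $\delta$. Finally, put $\varepsilon=\delta^2/(6K)$.

In $V=\mathbf R^{2K}$ take orthonormal vectors $e_1,\dots,e_K$. In their orthogonal complement take linearly independent unit vectors $v_1,\dots,v_K$ with $\|v_k-v_1\|\le\varepsilon$. Set

$$V_k=\operatorname{span}(v_k,e_k),\qquad G_kv_k=-\theta e_k,\qquad G_ke_k=\theta v_k.$$

Since Condition 1.1 fails for every $D$, there is a set $\Phi=\{t^1,\dots,t^K\}\subset\Lambda_{1/\delta}$ to which Lemma 2.4 applies. With the resulting $T_i$, put $\hat B_k=\sum_it_i^k(I-T_i)$. Then $\|e^{-\tau\hat B_k}\|\le1$ for $\tau\ge0$. Duhamel's formula and (2.5) give $\|e^{-\tau\hat B_k}v_k-e^{-\tau G_k}v_k\|\le\tau\varepsilon$. Consequently the unit vector $h_k(\tau)=\cos(\theta\tau)v_1+\sin(\theta\tau)e_k$ satisfies

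$$\|e^{-\tau\hat B_k}v_1-h_k(\tau)\|\le(2+\tau)\varepsilon.\tag{2.7}$$

We now use Schäffer's dilation [13]. Identify $V$ with the zeroth coordinate of $\mathcal V=\ell^2(\mathbf Z;V)$. On sequences supported on the nonnegative integers, the map

$$(x_0,x_1,\dots)\mapsto(T_ix_0,(I-T_i^*T_i)^{1/2}x_0,x_1,\dots)$$

is an isometry. Its domain and range have infinite codimension, so it extends to an orthogonal operator $U_i$ on $\mathcal V$. For every word $w$ and all $x,y\in V$, we have $\langle U_wx,y\rangle=\langle T_wx,y\rangle$. Proposition 2.1(ii) supplies composition operators $P_i$ with $P_iZ=ZU_i$. Define

$$E=\{Z(v_1)>\lambda\},\qquad\Omega_k=\{|Z(v_1)|\le\lambda,\ Z(e_k)\ge\ell\}.$$

Then $m(E)\le\delta$ and $m(\bigcup_k\Omega_k)\ge1-2\delta$.

Fix $k$ and $\tau\in[\tau_0,\tau_1]$, and write $h=h_k(\tau)$ and $B=B_{t^k}$. The exponential series gives $e^{-\tau B}=\sum_w\pi_wP_w$ and $e^{-\tau\hat B_k}=\sum_w\pi_wT_w$ with the same probability vector $(\pi_w)$. On $\Omega_k$ we have $Z(h)\ge\lambda+1$, and therefore

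$$1-P_w1_E=1_{\{Z(U_wv_1)\le\lambda\}}\le|Z(U_wv_1)-Z(h)|^2.$$

Averaging over $w$ and using (2.7), we obtain

$$\int_{\Omega_k}(1-e^{-\tau B}1_E)\,dm\le2-2\langle e^{-\tau\hat B_k}v_1,h\rangle\le2(2+\tau)\varepsilon.$$

Put $\psi_k=\int_{\tau_0}^{\tau_1}e^{-\tau}(1-e^{-\tau B}1_E)\,d\tau\ge0$. Then $\int_{\Omega_k}\psi_k\,dm\le6\varepsilon$, so $m(\Omega_k\cap\{\psi_k>\delta\})\le\delta/K$. Since $R_{t^k}=\int_0^\infty e^{-\tau}e^{-\tau B}d\tau$, we have $1-R_{t^k}1_E\le\delta+\psi_k$. Taking the union over $k$ finishes the proof. ∎

**Theorem 2.1.** (i) *Suppose that $\Lambda$ satisfies Condition 1.1. There are $M$ and $c$, depending only on $N$ and $D$, such that for every Markov system and every $f\in H$,*

$$\Big\|\sup_{t\in\Lambda_M}|R_tf|\Big\|\le c\|f\|,$$

*and $R_tf\to\Pi f$ almost everywhere along $\Lambda$.*

(ii) *Suppose that Condition 1.1 fails. There are a Markov system given by invertible measure-preserving transformations, and sets $E$ of arbitrarily small measure, such that*

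$$\limsup_\Lambda R_t1_E=1,\qquad\liminf_\Lambda R_t1_E=0\qquad\text{almost everywhere}.\tag{2.8}$$

*Proof.* (i) Lemmas 2.2 and 2.3 and monotone convergence give the maximal inequality with $c=12K$. For $M'\ge M$ and $g\in H$ they also give

$$\Big\|\sup_{t\in\Lambda_{M'}}|R_tL_ig|\Big\|\le3K\|g\|/\sqrt{M'}.$$

Hence $R_tf'\to\Pi f'$ almost everywhere for each $f'=f_0+\sum_iL_ig_i$ with $f_0$ a common fixed function. These functions are dense in $H$, because $\|P_i\|\le1$ implies $\ker L_i^*=\ker L_i$. For any $f$ we then have

$$\Big\|\limsup_\Lambda|R_tf-\Pi f|\Big\|\le(c+1)\|f-f'\|,$$

and the right side can be made arbitrarily small.

(ii) Apply Lemma 2.5 with $\delta=1/l$ for each $l\ge4$. Let $X$ be the product of the resulting spaces, with each transformation acting coordinatewise. Let $E_l$ be the cylinder over the set found in the $l$-th factor.

Measurable sets modulo null sets form a complete metric space under $m(E\triangle E')$. Let $\mathcal O_n$ consist of those $E$ for which some finite $\Phi\subset\Lambda_n$ satisfies

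$$m\Big\{\max_{t\in\Phi}R_t1_E>1-1/n\Big\}>1-1/n.$$

This family is open, since each $R_t$ is continuous in $L^2$. It is dense, since positivity gives $E\cup E_l\in\mathcal O_n$ for every $E$ and every $l>3n$, while $m(E_l)\to0$.

Complementation is an isometry. By Baire's theorem, the sets $E$ for which both $E$ and $X\setminus E$ lie in $\bigcap_n\mathcal O_n$ are dense. For such $E$ and every $M$, both $\sup_{\Lambda_M}R_t1_E$ and $\sup_{\Lambda_M}(1-R_t1_E)$ equal one almost everywhere. This gives (2.8). ∎

**Remark.** By (2.4), $\|R_tL_i\|\le t_i^{-1/2}$, so $R_tf\to\Pi f$ in norm along every $\Lambda$. In case (ii), the regularized solutions $R_t1_E-1_E$ are therefore bounded by one and converge strongly, although they oscillate by one at almost every point.

We now evaluate Condition 1.1 for the weights of [5].

**Theorem 2.2.** *Take the weights (1.3). Let $\Delta\subset(0,1]$ with $\inf\Delta=0$, and put*

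$$J=\big\{\lfloor\alpha^{-(1-\mu_1)/2}\rfloor:\alpha\in\Delta\big\}.$$

*Then $u_\alpha\to u^*$ almost everywhere as $\alpha\to0$ in $\Delta$, for all problems (1.4), if and only if*

$$\sup_{n\ge1}\#\big(J\cap[n,n^2]\big)<\infty.\tag{2.9}$$

*If (2.9) fails, some problem (1.4) with $f=1_E$ has $\limsup u_\alpha-\liminf u_\alpha=1$ almost everywhere along $\Delta$.*

*Proof.* By (1.5) and Theorem 2.1, it suffices to show that (2.9) is equivalent to Condition 1.1 for $\Lambda=t(\Delta)$. Let $\nu=1-\mu_1$. For $\beta<\alpha\le1$ put

$$x=\beta/\alpha,\qquad y=\alpha^{-\nu/2},\qquad z=\beta^{-\nu/2},\qquad\Psi=(z-y)y^2/z^2.$$

Then $t_i(\alpha)=x^{1-\mu_i}t_i(\beta)$ and $x=(y/z)^{2/\nu}$. In particular,

$$1-y/z\le1-x\le(2/\nu)(1-y/z).$$

The coordinates $0$ and $1$ alone give

$$\rho(t(\alpha),t(\beta))\ge\tfrac12(x^\nu-x)z,\qquad\rho(t(\beta),t(\alpha))\ge\tfrac12(x^{-1}-x^{-\nu})y\ge\tfrac12(x^\nu-x)z.$$

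Since $1-x^{\mu_1}\ge\mu_1(1-x)$, both values of $\rho$ are at least $\mu_1\Psi/2$.

For an upper bound, take $a=x$ in the definition of $\rho(t(\alpha),t(\beta))$. The coordinate $0$ contributes zero, and a coordinate $i\ge1$ contributes $(1-x^{\mu_i})(y^2/z)^{(1-\mu_i)/\nu}$. This is at most $1$ if $z\ge y^2$, and at most $2\Psi/\nu$ otherwise. Thus

$$\rho(t(\alpha),t(\beta))\le2/\nu\qquad\text{if }z\ge y^2\text{ or }z-y\le1.\tag{2.10}$$

Suppose that the supremum in (2.9) is $K<\infty$. Take $K+2$ parameters in $\Delta$, and let $y$ be the least of their values $\alpha^{-\nu/2}$. If (2.10) applied to no pair, the other $K+1$ values would have distinct integer parts in $[n,n^2]$, where $n=\lfloor y\rfloor+1$. This is impossible, so Condition 1.1 holds.

Suppose that (2.9) fails. Each $[n,n^2]$ is covered by two intervals of the form $[b,b^{3/2}]$. So for every integer $l$, one such interval contains at least $l(l+1)$ elements of $J$, and then $b\ge l$. Selecting every $(l+1)$-th element, we find $l$ parameters whose values $\alpha^{-\nu/2}$ lie in $[b,2b^{3/2}]$ and differ pairwise by at least $l$. For two of these values, $\Psi\ge l/4$ if $z\le2y$, and $\Psi\ge y^2/(2z)\ge\sqrt l/4$ if $z>2y$. As $l\to\infty$, all coordinates of the corresponding points, and all values of $\rho$ between them, tend to infinity. Hence Condition 1.1 fails. ∎

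**Remark.** Let $\alpha_n\downarrow0$. Condition (2.9) holds if $\liminf(\log\alpha_{n+1}/\log\alpha_n)>1$, and it fails if this ratio tends to $1$. So it holds for $\exp(-c^n)$ with any $c>1$. It fails for $n^{-p}$, $2^{-n}$, $1/n!$, and even $\exp(-\exp(n^a))$ with $0<a<1$. It also fails for $\Delta=(0,1]$.

Other continuous weights that separate the scales do no better.

**Theorem 2.3.** *Let $\varphi_1,\dots,\varphi_N$ be positive, bounded and continuous on $(0,1]$, with $\varphi_i(\alpha)/\alpha\to\infty$ as $\alpha\to0$. Then $u_\alpha\to u^*$ almost everywhere as $\alpha\to0$, for all problems (1.4), if and only if there are constants $c_i>0$ with*

$$\varphi_i(\alpha)=c_i+O(\sqrt\alpha),\qquad i=1,\dots,N.$$

*Proof.* We test Condition 1.1 on the curve $t(\alpha)$ for small $\alpha$. Suppose that the expansions hold. For $\beta<\alpha$ and $a=\beta/\alpha$,

$$|t_i(\alpha)-at_i(\beta)|=|\varphi_i(\alpha)-\varphi_i(\beta)|/\alpha=O(\alpha^{-1/2})=O\big(\sqrt{t_i(\beta)}\big).$$

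So $\rho(t(\alpha),t(\beta))$ is bounded, and Condition 1.1 holds.

Conversely, assume Condition 1.1. Let $\gamma$ be small, and let $\alpha,\beta\in[\gamma,2\gamma]$ satisfy $\rho(t(\alpha),t(\beta))\le D$. For some $a$, the coordinates $0$ and $i$ give

$$|\beta/\alpha-a|\le D\sqrt\beta,\qquad|\varphi_i(\alpha)\beta/\alpha-a\varphi_i(\beta)|\le D\sqrt{\beta\varphi_i(\beta)}.$$

Eliminating $a$ and dividing by $\sqrt{\varphi_i(\alpha)}+\sqrt{\varphi_i(\beta)}$, we obtain

$$\big|\sqrt{\varphi_i(\alpha)}-\sqrt{\varphi_i(\beta)}\big|\le c\sqrt\gamma,\qquad c=2\sqrt2\,D\big(1+\sup\sqrt{\varphi_i}\big).$$

If $\sqrt{\varphi_i}$ oscillated by more than $Dc\sqrt\gamma$ on $[\gamma,2\gamma]$, the intermediate value theorem would give $D$ parameters of which no pair satisfies this inequality. That would contradict Condition 1.1. Summing the oscillations over dyadic intervals, we get $\sqrt{\varphi_i(\alpha)}=\sqrt{c_i}+O(\sqrt\alpha)$ for some $c_i\ge0$. Finally, $\varphi_i(\alpha)/\alpha\to\infty$ excludes $c_i=0$. ∎

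We turn to the regularization inertial proximal point algorithm of [5]. For the data (1.4) it reads

$$\tilde c_n\Big(\sum_{i=0}^N\alpha_n^{\mu_i}A_i(z_{n+1})+\alpha_nz_{n+1}\Big)+z_{n+1}-z_n=\gamma_n(z_n-z_{n-1}).\tag{2.11}$$

The assumptions below include the parameters proposed in the final remark of [5].

**Theorem 2.4.** *Let $\alpha_n=(1+n)^{-p}$ with $0<p<1/2$. There is a problem (1.4), with $f=1_E$, that has the following property. Whenever $z_0,z_1\in L^\infty$, $\ 0<c_0\le\tilde c_n\le C_0$, and $0\le\gamma_n\le(1+n)^{-\tau}$ with $\tau>1+p$, the sequence (2.11) converges to $u^*$ in $H$, but*

$$\limsup_nz_n-\liminf_nz_n=1\qquad\text{almost everywhere}.$$

*Proof.* Take the counterexample of Theorem 2.2 for $\Delta=\{\alpha_n\}$. It suffices to prove that $d_n=\|z_n-u_{\alpha_n}\|_\infty$ tends to zero. Put $h_n=\tilde c_n\alpha_n$, $B_n=B_{t(\alpha_n)}$, $y_n=z_n+f$ and $v_n=u_{\alpha_n}+f$. Then

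$$\begin{aligned}\big((1+h_n)I+h_nB_n\big)y_{n+1}&=y_n+h_nf+\gamma_n(y_n-y_{n-1}),\\ \big((1+h_n)I+h_nB_n\big)v_n&=v_n+h_nf.\end{aligned}$$

The inverse of the operator on the left is $(1+h_n)^{-1}$ times a Markov operator. Hence

$$\|y_{n+1}\|_\infty\le(1+2\gamma_n)\max\{1,\|y_n\|_\infty,\|y_{n-1}\|_\infty\},$$

and $(y_n)$ is bounded in $L^\infty$ because $\sum\gamma_n<\infty$. The resolvent identity gives

$$\|v_{n+1}-v_n\|_\infty\le2\sum_i\big|\alpha_{n+1}^{\mu_i-1}-\alpha_n^{\mu_i-1}\big|=O(n^{p-1}).$$

Subtracting the two equations, we therefore obtain

$$d_{n+1}\le\frac{d_n}{1+h_n}+O(n^{-\tau})+O(n^{p-1})=\frac{d_n}{1+h_n}+o(h_n).$$

For each $\varepsilon>0$ and all large $n$, this implies $d_{n+1}-\varepsilon\le(d_n-\varepsilon)/(1+h_n)$. Since $\sum h_n=\infty$, it follows that $d_n\to0$. ∎

**Remark.** All the necessity statements concern the class of all Markov systems. We do not determine the admissible parameter sets for smaller classes, such as commuting or self-adjoint operators.
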